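# The Optimal Number of Neighbors for Nearest Neighbor Estimators of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the second term of the mean squared error of the $k$-nearest neighbor estimator of entropy, and deduce the $k$ that minimizes this error over $1\le k\le u_0n$, for a small constant $u_0$. For a non-uniform positive Lipschitz density on the $p$-dimensional torus, the optimal $k$ is asymptotic to an explicit multiple of $n^{(4-p)/(4+p)}$ if $p\le3$, is bounded if $p=4$, and eventually equals $1$ if $p\ge5$. The same holds on $\mathbb R^p$, $p\ge3$, under Lipschitz and tail conditions. On the line, under von Mises tail conditions and with a nonzero bias coefficient, it is asymptotic to $cn^{1/3}$, where $c$ depends only on the two tail indices. For the bivariate normal law its order is $(n/\log^4n)^{1/3}$. In these models with $p\le3$, a data-driven rule attains the optimal second term. We also prove the conjectured rate $(nk)^{-1/2}$ for the uniform law, on the torus when $k\to\infty$, $k=o(n)$, and on $[0,1]$ when $k\to\infty$, $k=O(n^{1/3})$.

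**Key words:** entropy estimator, $k_n$-nearest neighbor, second-order risk, degenerate U-statistic.

**Mathematics Subject Classification:** primary 62G05; secondary 62G20, 60D05, 94A17.

## 1. INTRODUCTION AND PRELIMINARIES

The configurational entropy of a molecule is governed by the joint distribution of its torsional angles. This distribution is seldom known, and its entropy is commonly estimated from nearest neighbor distances. The method has one tuning parameter, the rank $k$ of the neighbor. This paper is about its best value.

Let $\mathbb X$ be $\mathbb R^p$ or the flat torus $(\mathbb R/2\pi\mathbb Z)^p$. Write $N_x(r)$ for the closed ball of radius $r$ about $x$, and $c_p$ for the volume of the Euclidean unit ball ($c_0=1$). Let $X,X_1,\dots,X_n$ be independent with law $\mu(dx)=f(x)\,dx$, and let $R_i$ be the distance from $X_i$ to its $k$th nearest neighbor in the sample. The entropy $H=-\mathbf E\log f(X)$ is estimated by
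$$\hat G_{n,k}=\frac1n\sum_{i=1}^n\log(nc_pR_i^p)-\psi(k),\tag{1}$$
where $\psi$ is the digamma function (Kozachenko and Leonenko [1], Singh *et al.* [2], Goria *et al.* [3]).

Mnatsakanov *et al.* [4] studied the consistency of (1) as $k\to\infty$. They asked for the $k$ that minimizes the root mean squared error (RMSE), as a function of $n$ and $p$. Their simulations suggested $k\approx c\log^2n$, while $k\approx\sqrt n$ had been proposed in [3]. They also conjectured the rate $(nk)^{-1/2}$ for uniform samples, by analogy with spacings (van Es [5]).

The first-order theory has since advanced considerably. Delattre and Fournier [6] obtained a central limit theorem and a bias expansion for $k=1$. Jiao *et al.* [7] obtained nearly minimax rates for fixed $k$, and Devroye and Györfi [8] characterized $L_1$-consistency for $k=1$. Berrett *et al.* [9] showed that for $p\le3$ and sufficiently regular $f$ the mean squared error of (1) is $V/n+o(1/n)$, where $V=\mathrm{Var}\log f(X)$. Their result holds for all $k$ from slightly above $\log^5n$ up to a power of $n$. It therefore leaves the question of [4] open, since the dependence on $k$ lies in the remainder. Sricharan *et al.* [10] optimized $k$ for a different, sample-splitting estimator by balancing two bias terms; one of these, of order $1/k$, is absent from (1). Limit laws with growing $k$ for related goodness-of-fit statistics were asked for by Ebner *et al.* [11].

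We determine the remainder. Put
$$K_p(t)=2\cdot\mathbf 1\{t\le1\}-\frac{c_{p-1}}{p\,c_p}\,t\Big(1-\frac{t^2}4\Big)^{(p-1)/2},\qquad \sigma_p^2=\frac p2\int_0^2K_p(t)^2t^{p-1}dt,\tag{2}$$
with $K_p(t)=0$ for $t>2$. Integration gives
$$\sigma_1^2=\frac{11}6,\qquad\sigma_2^2=\frac43+\frac{\sqrt3}{2\pi}+\frac4{3\pi^2},\qquad\sigma_3^2=\frac{2963}{1680}.$$
For the three families of densities in Section 3 we prove that, as $k\to\infty$ and $k/n\to0$,
$$\mathcal E_n(k):=\mathbf E(\hat G_{n,k}-H)^2-\frac Vn\ \sim\ \frac{\sigma_p^2}{nk}+\beta^2g(k/n)^2,\tag{3}$$
with explicit $\beta$ and $g$. Theorem 3.1 derives the optimal $k$, and Theorem 3.2 shows, for $p\le3$, how to attain its risk without knowing $\beta$. In none of these families is the optimum of order $\log^2n$ or $\sqrt n$.

The main work concerns the term $\sigma_p^2/(nk)$, which does not depend on $f$. We show that $\hat G_{n,k}$ differs from
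$$H_n^*=-\frac1n\sum_{i=1}^n\log f(X_i)$$
by its bias, a degenerate U-statistic with kernel given by $K_p$, and a remainder that does not affect (3).

Let $r_x(t)=\inf\{r:\mu(N_x(r))\ge t\}$ for $0<t<1$, and
$$d(x,t)=\log\frac{c_pr_x(t)^pf(x)}t,\qquad b(t)=\mathbf E\,d(X,t),\qquad\tau(x,v)=\log v-\psi(k)+d(x,v/n).$$
As in Biau and Devroye [12] and in [8, 9], we use the variables $U_i=\mu(N_{X_i}(R_i))$. Each $U_i$ is $\mathrm{Beta}(k,n-k)$ and independent of $X_i$, and $R_i=r_{X_i}(U_i)$ almost surely. Hence
$$W:=n(\hat G_{n,k}-H_n^*)=\sum_{i=1}^n\tau(X_i,nU_i),\qquad B_{n,k}:=\mathbf E\hat G_{n,k}-H=\mathbf E\,b(U_1)+\log n-\psi(n).\tag{4}$$

Our basic assumption involves only one derivative.

**(S)** There is a 1-Lipschitz function $\ell:\mathbb X\to[0,\infty)$, with $\ell\le1$ on the torus, such that $D:=\{f>0\}=\{\ell>0\}$, the function $\log f$ is locally Lipschitz on $D$, and $\|\nabla\log f\|\le1/\ell$ almost everywhere on $D$. Moreover, $\mathbf E(\|X\|^\alpha+f(X)^\alpha)<\infty$ for some $\alpha>0$.

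The quantity $m(x)=c_pf(x)\ell(x)^p$ is comparable to the probability of a ball about $x$ on which $f$ varies by a bounded factor. We call $f$ *regular of order $\gamma$* if it satisfies (S) and one of the following conditions.

**(I)** $\gamma=2/p$, and $\mathbf E\,m(X)^{-a}<\infty$ for some $a>2/p$.

**(II)** $p\le2$, $\gamma=1$, $\mathbf E\,m(X)^{-a}<\infty$ for all $0<a<1$, and for some $C$
$$r_x(t')/r_x(t)\le(t'/t)^C,\qquad x\in D,\quad0<t<t'\le1/4.\tag{5}$$

**Remark 1.** Every positive Lipschitz density on the torus satisfies (S) and (I), with constant $\ell$. For $p\ge3$, so do normal densities and their finite mixtures, with $\ell=c/(1+\|x\|)$, and Student densities, with $\ell=c(1+\|x\|)$. Examples of (II) are given in Lemma 3.1.

Throughout, $f$ is fixed, $u=k/n$, and $\varphi=-\log f-H$. Positive constants $c,C$ may depend on $f$, but not on $n$ or $k$.

## 2. SECOND-ORDER VARIANCE AND ASYMPTOTIC NORMALITY

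We need two known results. For a function $S$ of a point configuration $\eta$, write $D_yS=S(\eta+\delta_y)-S(\eta)$.

**Lemma 2.1.** (i) (Last and Penrose [13].) *Let $\eta$ be a Poisson process with intensity measure $\lambda$, let $\mathbf ES(\eta)^2<\infty$, and put $h_j(y_1,\dots,y_j)=\mathbf ED_{y_1}\cdots D_{y_j}S$. Then $S=\mathbf ES+\sum_{j\ge1}I_j(h_j)/j!$, where $I_j$ is the multiple Wiener–Itô integral. The terms are orthogonal, with variances $\|h_j\|^2/j!$, the norm being that of $L_2(\lambda^j)$. Applied to $D_yS$, this gives $\sum_jj\|h_j\|^2/j!=\mathbf E\int(D_yS)^2\lambda(dy)$.*

(ii) (Hall [14], Theorem 1.) *Let $L_n$ be symmetric, square integrable kernels with $\mathbf EL_n(x,X)=0$, and let $M_n(x,y)=\mathbf EL_n(X,x)L_n(X,y)$. If*
$$\mathbf EM_n^2(X_1,X_2)+n^{-1}\mathbf EL_n^4(X_1,X_2)=o\big((\mathbf EL_n^2(X_1,X_2))^2\big),$$
*then $\sum_{i<i'}L_n(X_i,X_{i'})$, divided by its standard deviation, converges in law to $N(0,1)$.*

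The next lemma is proved in the Appendix. Put
$$\rho=\rho_x(t)=\big(t/(c_pf(x))\big)^{1/p},\qquad\varepsilon=\varepsilon_x(t)=\rho/\ell(x)=(t/m(x))^{1/p}.$$
The subscripts $B$ and $S$ denote averages over the ball $N_x(r_x(t))$ and over its boundary sphere.

**Lemma 2.2.** *Under* (S) *there is $\varepsilon_*>0$ such that the following hold.*

(i) *For $x\in D$ and $y\in N_x(\ell(x)/2)$, the values of $f,\ell,m$ at $y$ and at $x$ have ratio $\exp O(\|y-x\|/\ell(x))$. Where $\varepsilon\le\varepsilon_*$, the functions $r_x(t)$ and $f_B/f_S$ are locally Lipschitz, and*
$$r_x(t)=\rho(1+O(\varepsilon)),\qquad\|\nabla_xr_x(t)\|=O(\varepsilon),$$
$$pt\,\partial_t\log r_x(t)=f_B/f_S=1+O(\varepsilon),\qquad t\,\partial_t(f_B/f_S)=O(\varepsilon).$$

(ii) *$\mathbf Ee^{c|\varphi(X)|}<\infty$, and $\|d(X,t)\|_q\le C_q\log\frac e{t(1-t)}$ for every $q<\infty$.*

(iii) *Given $t_0>0$, let $G=\{m\ge t_0\}$ and $\chi=\min\{1,(m/t_0-1)_+\}$. For $t\le\varepsilon_*^pt_0$,*
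$$\Big|\int\chi\,d(\cdot,t)\,d\mu\Big|\le C\int_G\varepsilon^2d\mu,$$
$$\Big|\int\chi\varphi\,d(\cdot,t)\,d\mu\Big|+\Big|\int\chi\Big(\frac{(f\varphi)_B}{f_S}-\varphi\Big)d\mu\Big|\le C\int_G(1+|\varphi|)\varepsilon^2d\mu.$$

**Theorem 2.1.** *Let $f$ be regular of order $\gamma$, let $u=k/n\to0$, and put $e_n=1/(nk)+u^{2\gamma}$. There is $\delta>0$, depending only on $f$, such that*
$$\mathrm{Var}\,\hat G_{n,k}=V/n+\mathrm{Var}(W/n)+O(u^\delta e_n).\tag{6}$$
*If $k\to\infty$, then*
$$\mathrm{Var}(W/n)=\frac{\sigma_p^2+o(1)}{nk}+O(u^\delta e_n).\tag{7}$$
*If in addition $nku^{2\gamma}=O(1)$, then*
$$\sqrt{nk}\,(\hat G_{n,k}-H_n^*-B_{n,k})\xrightarrow{d}N(0,\sigma_p^2).\tag{8}$$
*If instead $k$ is fixed, then $\liminf n\mathrm{Var}(W/n)>0$ and $\mathrm{Var}(W/n)=O(1/n+u^\delta e_n)$.*

*Proof. Step 1: truncation.* Use $G$ and $\chi$ from Lemma 2.2 with $t_0=u^{1-2\delta}$. By the moment conditions on $m$, we can choose $\delta\le1/40$ so that
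$$\mathbf P\{m(X)<3t_0\}=O(\vartheta),\qquad\mathbf E\min\{1,\varepsilon_X(u)^2\}=O(u^{\gamma-\delta}),\tag{9}$$
where $\vartheta=u^{\gamma+3\delta}$ under (I) and $\vartheta=u^{1-3\delta}$ under (II). Call a quantity *negligible* if it is $O(u^{2\delta}e_n)$. In particular,
$$u^{\gamma-1/4}/n=u^{1/4}u^\gamma(nk)^{-1/2}\le u^{1/4}e_n\tag{10}$$
is negligible. Put $v^*=ku^{-\delta}$ and
$$S=\sum_i\chi(X_i)\,\tau(X_i,nU_i\wedge v^*).$$
We show in the Appendix that
$$\mathrm{Var}((W-S)/n)\quad\text{and}\quad\mathrm{Cov}(H_n^*,W/n)\quad\text{are negligible.}\tag{11}$$
This gives (6). The lower bound for fixed $k$ is also proved there. It remains to study $S$.

Let $\lambda=n\mu$, $B(x,v)=N_x(r_x(v/n))$, $\Lambda(x,y)=\lambda(N_x(\|x-y\|))$ and $\omega=\partial_v\tau$. For $x\in G$ and $v\le v^*$ we have $\varepsilon=\varepsilon_x(v/n)\le u^{\delta/p}\to0$. Thus $y\in B(x,v)$ exactly when $\Lambda(x,y)\le v$, and Lemma 2.2(i) gives
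$$v\omega=1+O(\varepsilon),\qquad v^2\partial_v\omega=-1+O(\varepsilon),\qquad\lambda\{x\in G:y\in B(x,v)\}\le Cv.\tag{12}$$
If $m(y)\ge3t_0$, the last set has measure $v(1+O(\varepsilon_y(v/n)))$, and $\chi=1$ on it.

*Step 2: a Poisson sample.* Until Step 6, replace the sample by a Poisson process $\eta$ with intensity $\lambda$. Let $\Gamma_x$ be the $k$th smallest of the values $\Lambda(x,y)$, $y\in\eta$, or $\infty$ if there are too few points. Put $Y(x,v)=\mathbf 1\{\Gamma_x>v\}-\mathbf 1\{k>v\}$. Then
$$\tau(x,\Gamma_x\wedge v^*)=\tau(x,k)+\int_0^{v^*}Y(x,v)\omega(x,v)\,dv.\tag{13}$$
In sums over $x\in\eta$, the summand at $x$ is computed from $\eta-\delta_x$. By the Mecke formula, a sum $\sum_{x\in\eta}\chi(x)T(x)$ has kernels $h_j=A_j+C_j$, where
$$A_j(\mathbf y)=\int\chi(x)T_j(x;\mathbf y)\lambda(dx),\qquad C_j(\mathbf y)=\sum_{i=1}^j\chi(y_i)T_{j-1}(y_i;\mathbf y_{-i}).\tag{14}$$
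Here $T_j(x;\cdot)$ is the $j$th kernel of $T(x)$, $T_0=\mathbf ET$, and $\mathbf y_{-i}$ omits $y_i$.

Let $\Pi(v)=\mathbf P\{\mathrm{Poisson}(v)<k\}$ and $\Lambda_{\mathbf y}(x)=\max_i\Lambda(x,y_i)$. The $j$th kernel of $Y(x,v)$ is $\Pi^{(j)}(v)\mathbf 1\{\Lambda_{\mathbf y}(x)\le v\}$. Put $\kappa_j(v)=v^j\Pi^{(j)}(v)^2/j!$ and $q(v)=\mathbf EY(x,v)^2$. Lemma 2.1(i) and Chernoff's bound give
$$\sum_{j\ge1}\kappa_j=\Pi(1-\Pi)\le q(v)\le(v/k)^ke^{k-v},\qquad\sum_{j\ge1}j\kappa_j=-v\Pi'(v)\le(k+v)q(v).$$
Consequently, by (12), (14) and the Cauchy–Schwarz inequality,
$$\mathrm{Var}\sum_{x\in\eta}\chi(x)\omega(x,v)Y(x,v)\le Cn(k+v)q(v)/v^2.\tag{15}$$
For fixed $k$, integrating the square root of (15) shows that $\mathrm{Var}\,S=O(n)$.

From now on let $k\to\infty$, and put $J=[k_-,k_+]$ with $k_\pm=k\pm k^{2/3}$. By (15), the part of $S$ arising from $v\notin J$ in (13) has variance $O(ne^{-ck^{1/3}})$. The rest is $\sum\chi(x)T(x)$ with
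$$T(x)=\tau(x,k_-\vee\Gamma_x\wedge k_+),\qquad T_j(x;\mathbf y)=\int_J\Pi^{(j)}(v)\omega(x,v)\mathbf 1\{\Lambda_{\mathbf y}(x)\le v\}\,dv.$$
Below, $h_j,A_j,C_j$ refer to this sum. Steps 3 and 4 prove that
$$\sum_{j\ge3}\|h_j\|^2/j!=o(n/k).\tag{16}$$

*Step 3: the terms $A_j$.* Let $\nu_{\mathbf y}(v)=\lambda\{x\in G:\Lambda_{\mathbf y}(x)\le v\}$. We use two geometric facts from the Appendix. First, $\nu_{\mathbf y}$ is Lipschitz on $J$, with
$$0\le\nu_{\mathbf y}'\le C\quad\text{uniformly in }j\text{ and }\mathbf y.\tag{17}$$
Second, fix $j$ and $y_1\in D$, and write $y_i=y_1+\rho_{y_1}(u)z_i$, so that $z_1=0$. Let $\Omega_{\mathbf z}(r)=c_p^{-1}\mathrm{vol}\bigcap_iN_{z_i}(r)$, computed in $\mathbb R^p$. Then for almost every $\mathbf z$, uniformly on $J$,
$$\nu_{\mathbf y}/k\to\Omega_{\mathbf z}(1),\qquad\nu_{\mathbf y}'\to\Omega_{\mathbf z}'(1)/p.\tag{18}$$

For $j\ge2$, integration by parts gives, for almost every $x$,
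$$\begin{aligned}T_j(x;\mathbf y)={}&-\Pi^{(j-1)}(\Lambda_{\mathbf y})\,\omega(x,\Lambda_{\mathbf y})\mathbf 1\{\Lambda_{\mathbf y}\in J\}-\int_J\Pi^{(j-1)}\,\partial_v\omega\,\mathbf 1\{\Lambda_{\mathbf y}\le v\}\,dv\\&+\Big[\Pi^{(j-1)}\omega\,\mathbf 1\{\Lambda_{\mathbf y}\le v\}\Big]_{v=k_-}^{v=k_+}.\end{aligned}\tag{19}$$
Hence
$$|A_j(\mathbf y)|\le\frac Ck\int_J|\Pi^{(j-1)}|\Big(\nu_{\mathbf y}'+\frac{\nu_{\mathbf y}}k\Big)dv+C\sum_\pm|\Pi^{(j-1)}(k_\pm)|\frac{\nu_{\mathbf y}(k_\pm)}k.$$
Fubini's theorem gives $\int\nu_{\mathbf y}(v)\lambda^j(d\mathbf y)=\lambda(G)v^j$. With (12) and (17), this implies
$$\int(\nu_{\mathbf y}'(v)+\nu_{\mathbf y}(v)/k)^2\lambda^j(d\mathbf y)\le Cnjv^{j-1}.$$
By Minkowski's inequality,
$$\Big(\sum_{j>M}\frac{\|A_j\|^2}{j!}\Big)^{1/2}\le C\sqrt n\,\Big\{\frac1k\int_J\Big(\sum_{j\ge M}\kappa_j(v)\Big)^{1/2}dv+e^{-ck^{1/3}}\Big\}.\tag{20}$$

Put $v=k+s\sqrt k$, and let $\Phi$ be the standard normal distribution function. The function $-\Pi'$ is the $\mathrm{Gamma}(k)$ density. After standardization it converges to $\Phi'$ locally uniformly in complex $s$, by Stirling's formula. Therefore $k^{j/2}\Pi^{(j)}(v)\to-\Phi^{(j)}(s)$ for each $j\ge1$. Parseval's identity for Hermite polynomials gives $\sum_{j\ge1}\Phi^{(j)}(s)^2/j!=\Phi(s)(1-\Phi(s))$, which is also the limit of $\sum_{j\ge1}\kappa_j(v)$. Thus
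$$\sum_{j\ge M}\kappa_j(v)\to\sum_{j\ge M}\Phi^{(j)}(s)^2/j!.$$
On $J$ these sums are at most $q(v)\le e^{-s^2/3}$. By dominated convergence, (20) multiplied by $\sqrt{k/n}$ has an upper limit that tends to zero as $M\to\infty$.

For fixed $j\ge2$, the same bounds show that $k^{j/2}A_j$ is bounded. It vanishes unless $m(y_1)\ge t_0/2$ and all $\|z_i\|\le3$. By (12), (18) and (19),
$$k^{j/2}A_j(\mathbf y)\to\Big(\frac{\Omega_{\mathbf z}'(1)}p-\Omega_{\mathbf z}(1)\Big)\int_{\mathbb R}\Phi^{(j-1)}(s)\,ds.\tag{21}$$
The integral is $1$ for $j=2$ and $0$ for every $j\ge3$. On the support of $A_j$ we have $\lambda^j(d\mathbf y)=(1+o(1))\,n(k/c_p)^{j-1}\mu(dy_1)\,d\mathbf z$. Hence $\|A_j\|^2=o(n/k)$ for each $j\ge3$. Together with (20), this proves (16) for the terms $A_j$.

*Step 4: the terms $C_j$.* Let $a_i(x)=\|T_i(x;\cdot)\|^2/i!$. All estimates in this step are uniform in $x\in G$.

The variable $T(x)$ is a $(1+o(1))/k$-Lipschitz function of a $\mathrm{Gamma}(k)$ variable, so $\sum_{i\ge1}a_i\le(1+o(1))/k$. Also $T_1(x;y)=-(1+o(1))/k$ on $B(x,k_-)$, so $a_1\ge(1-o(1))/k$. Adding a point changes $T(x)$ only if the point is in $B(x,k_+)$. The change is then at most $C/k$ times the $k$th spacing of a unit Poisson process. Therefore
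$$\sum_{i\ge2}a_i=o(1/k),\qquad\sum_{i\ge1}ia_i\le C/k.\tag{22}$$

Let $N(\mathbf y)$ count the nonzero summands of $C_j$ in (14). By the Cauchy–Schwarz inequality and symmetry,
$$\|C_j\|^2/j!\le\int_Ga_{j-1}(x)\,\mathbf E_xN\,\lambda(dx).$$
Under $\mathbf E_x$ we set $y_1=x$, and the other points have law proportional to $T_{j-1}(x;\cdot)^2\lambda^{j-1}$.

The kernel $T_{j-1}(x;\cdot)$ depends only on the farthest point, and it is constant when all points lie in $B(x,k_-)$. This law is therefore a mixture of laws of the following kind: one point is fixed, and the remaining $j-2$ are independent draws from $\lambda$ restricted to $B(x,w)$, for some $w\in J$. The summand belonging to one of these free points, say $y_i$, is nonzero only if the other $j-3$ lie in $B(y_i,k_+)$.

Let $\Omega(t)$ be the fraction of a unit ball covered by another unit ball whose center is at distance $t$. For $j>M\ge3$, the event just described has probability at most $\zeta_M+o(1)$, uniformly in $j$. Here $\zeta_M=\mathbf E\,\Omega(\|Z\|)^{M-2}$, with $Z$ uniform on the unit ball. Thus $\mathbf E_xN\le M+j(\zeta_M+o(1))$ for all $j\ge3$. By (22),
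$$\limsup\frac kn\sum_{j\ge3}\|C_j\|^2/j!\le C\zeta_M.$$
Since $\zeta_M\to0$, (16) follows.

*Step 5: the first two kernels.* By (12), $h_1$ is bounded. Also $\mathbf ET(y)=O(\varepsilon_y(u)+1/k)$ on $G$, because the logarithm of a $\mathrm{Gamma}(k)$ variable has mean $\psi(k)$. Using the statement after (12), we obtain
$$h_1(y)=-1+O(\varepsilon_y(u)+1/k)\qquad\text{if }m(y)\ge3t_0.\tag{23}$$

For $j=2$, put $t=\|z_2\|$. Then $\Omega_{\mathbf z}(r)=r^p\Omega(t/r)$, and $\Omega'(t)=-(c_{p-1}/c_p)(1-t^2/4)^{(p-1)/2}$ for $t<2$. By (21), $kA_2\to-t\Omega'(t)/p$. Directly from (14), $kC_2\to-2\cdot\mathbf 1\{t<1\}$ for $t\ne1$. Hence $kh_2\to-K_p(t)$ almost everywhere, boundedly and with support in $t\le3$. It follows that
$$\tfrac12\|h_2\|^2\sim\sigma_p^2n/k,\qquad|h_2|\le C/k,\qquad\sup_x\mu\{y:h_2(x,y)\ne0\}\le Cu.\tag{24}$$

*Step 6: return to the sample.* We have shown that
$$\mathcal R=S-\mathbf ES-I_1(h_1)-\tfrac12I_2(h_2)$$
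has Poisson second moment $o(n/k)$. The integrals $I_1,I_2$ are compensated sums, so $\mathcal R$ is defined for every finite configuration of distinct points.

Choose fixed continuous $\chi_1,\chi_2\ge0$ with $\chi_1+\chi_2=1$, such that each $\chi_l$ vanishes on some closed ball in $D$. Replacing $\chi$ by $\chi\chi_l$ gives $\mathcal R=\mathcal R_1+\mathcal R_2$. Steps 2–4 apply to each part; the limit in (21) is merely multiplied by $\chi_l(y_1)$. For large $n$, $\mathcal R_l$ does not depend on the points in the concentric ball $E_l$ of half the radius.

Restricted to $E_l^c$, the law of the $n$-sample has a density with respect to the law of $\eta$. At a configuration of $i$ points this density equals
$$\frac{\mathbf P\{\eta(E_l)=n-i\}}{\mathbf P\{\eta(\mathbb X)=n\}}\le C\mu(E_l)^{-1/2}.$$
Thus $\mathbf E\mathcal R^2=o(n/k)$ for the $n$-sample too. The same comparison transfers the bound $\mathrm{Var}\,S=O(n)$ for fixed $k$.

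Let $\bar h(x)=\mathbf Eh_2(x,X)=O(1/n)$ and $\tilde h(x,y)=h_2(x,y)-\bar h(x)-\bar h(y)+\mathbf E\bar h(X)$. Writing out the compensated sums for the $n$-sample gives
$$S=\text{const}+\sum_{i<i'}\tilde h(X_i,X_{i'})+\sum_i(h_1-\bar h)(X_i)+\mathcal R.\tag{25}$$
By (24), the first sum has variance $(\sigma_p^2+o(1))n/k$. By (9), (10) and (23), the variance of the second, divided by $n^2$, is $o(1/(nk))$ plus a negligible term. With (11), this proves (7).

Finally, take $L_n=k\tilde h$ in Lemma 2.1(ii). By (24), $\mathbf EL_n^2\sim2\sigma_p^2u$, $\mathbf EL_n^4=O(u)$ and $\mathbf EM_n^2=O(u^3)$. The lemma applies, and (8) follows from (25) and (11). □

## 3. ASYMPTOTIC BIAS AND THE OPTIMAL NUMBER OF NEIGHBORS

We consider three families, each with its own $\gamma$, $g$ and $\beta$.

**(A)** *Densities satisfying* (S) *and* (I). Here $\gamma=2/p$, $g(t)=t^{2/p}$, and
$$\beta=-\frac1{p(p+2)c_p^{2/p}}\int_D\frac{\|\nabla f\|^2}{f^{1+2/p}}\,dx.$$

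**(B)** *Densities on the line with von Mises tails.* The density is positive and continuously differentiable on an open interval, and zero elsewhere. With $F$ the distribution function, $Ff'/f^2$ has a finite limit $\theta_-$ at the left end, and $-(1-F)f'/f^2$ has a finite limit $\theta_+$ at the right end. Here $\gamma=1$, $g(t)=t$, and
$$\beta=\beta_0(\theta_-)+\beta_0(\theta_+),\qquad\beta_0(\theta)=\int_0^\infty\log\big(2y^\theta r_\theta(y)\big)\,dy.$$
To define $r_\theta$, let $G_\theta(z)=(1+(1-\theta)z)_+^{1/(1-\theta)}$, with $G_1(z)=e^z$. Then $r=r_\theta(y)$ solves $G_\theta(z+r)-G_\theta(z-r)=1$, where $G_\theta(z)=y$.

**(C)** *Bivariate normal densities* with covariance matrix $\Sigma$. Here $\gamma=1$, $g(t)=t\log^2(1/t)$, and $\beta=-\operatorname{tr}\Sigma/(8\sqrt{\det\Sigma})$.

For $p\ge3$ and smoothness greater than two, the coefficient in (A) appears in [6] and in Lemma 3 of [9]. The bias for the uniform law on $[0,1]$ is computed in Example 1 of [9].

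**Lemma 3.1.** *In each family, $f$ is regular of order $\gamma$, and $b(t)=(\beta+o(1))g(t)$ as $t\to0$. Consequently, whenever $k/n\to0$,*
$$B_{n,k}=(\beta+o(1))\frac{\Gamma(k+\gamma)}{k^\gamma\Gamma(k)}\,g(k/n)+O(1/n).\tag{26}$$

*Proof.* Formula (26) follows from the assertion about $b$, from (4), and from the moments of the beta law. Values of $U_1$ above any fixed positive level contribute an exponentially small amount, by Lemma 2.2(ii).

*Family* (A). Use the cutoff $\chi$ with $t_0=t/\varepsilon_*^p$. By (I), Lemma 2.2(ii) and Hölder's inequality, $\int(1-\chi)|d|\,d\mu=o(t^{2/p})$.

Let $Z$ be uniform on the unit ball. At a point of differentiability of $f$, we have $f_B/f=1+o(\rho)$, and hence $r_x(t)=\rho+o(\rho^2)$. Thus
$$f(x)d(x,t)=-\mathbf E[f(x+\rho Z)-f(x)]+o(\rho^2).$$
On $G$ the error is also at most $C\varepsilon^2f=Ct^{2/p}m^{-2/p}f$. Multiply by $\chi$, integrate, and apply identity (29) of the Appendix. Its integrands have the same bound, and $\nabla\chi$ eventually vanishes at each point of $D$. Since $\nabla\rho=-\rho\nabla f/(pf)$, dominated convergence gives
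$$t^{-2/p}b(t)\to-\frac1p\int_D(c_pf)^{-2/p}\frac{\mathbf E(Z\cdot\nabla f)^2}f\,dx=\beta.$$

*Family* (B). Let $Q=F^{-1}$. The hypotheses give
$$\Big|\frac d{ds}\log f(Q(s))\Big|\le\frac C{\min(s,1-s)}.\tag{27}$$
Hence $Q'$ and $1/Q'$ grow at most polynomially at $0$ and $1$, which gives the moments in (S). Take $\ell=c\min(F,1-F)/f$ on $D$. For small $c$ it is 1-Lipschitz. It tends to zero at a finite endpoint, because $\int dx/\ell$ diverges there. Since $m=2c\min(F,1-F)$, the moment condition in (II) holds.

To check (5), let $r=r_x(t)$ with $t\le1/4$, and write $F([x-r,x+r])=[s,s+t]$. By reflection, assume $s+t/2\le1/2$. By (27), $f\circ Q$ varies by a bounded factor on $[s+t/2,s+t]$. Hence $rf(x+r)\ge ct$, so $t\,\partial_t\log r\le C$.

Now take $\chi$ with $t_0=2cAt$, where $A$ is a large constant. Lemma 2.2(iii) gives $|\int\chi\,d(\cdot,t)\,d\mu|\le Ct/A$. In the remaining left tail, write $x=Q(ty)$ with $0<y\le2A$. Since $Q'(ty)/Q'(t)\to y^{-\theta_-}$ locally uniformly, integration and inversion give
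$$t^{-1}F(Q(t)+tQ'(t)z)\to G_{\theta_-}(z).$$
Therefore $d(Q(ty),t)\to\log(2y^{\theta_-}r_{\theta_-}(y))$.

On $[x,x+r]$ the density varies by a factor of at most $(1+1/y)^C$. This interval has probability at most $t$, and $rf(x+r)\ge ct$. Hence $|d(Q(ty),t)|\le C\log(2+1/y)$, and dominated convergence applies. The limiting integrand is $O(y^{-2})$ at infinity, by Taylor's formula for $G_\theta$. Treat the right tail in the same way and let $A\to\infty$.

*Family* (C). Take the mean to be zero and $\ell=c/(1+\|x\|)$. Then (S) and the moment condition in (II) are immediate. Every log-concave law satisfies
$$1-\mu(N_x(sr))\le(1-\mu(N_x(r)))^{(s+1)/2},\qquad s\ge1$$
(Lovász and Simonovits [15], Guédon [16]). Differentiation at $s=1$ gives $r\,\partial_r\mu(N_x(r))\ge t(1-t)/2$, where $t=\mu(N_x(r))$. This proves (5).

Let $L=\log(1/t)$ and $s(x)=x^{\mathsf T}\Sigma^{-1}x/2$. Then $s(X)$ is standard exponential, and $\varepsilon^2\asymp t(1+s)e^s$. On the ellipse $E=\{s\le L-\log L-C\}$, with $C$ large, Taylor's formula gives
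$$d(x,t)=-\frac{\rho^2\Delta f}{8f}+O(\varepsilon^4),\qquad\int_E\varepsilon^4d\mu=O(tL).$$
Outside $E$ we have $c\ell(x)\le r_x(t)\le C(1+\|x\|)$, so $|d|\le C\log(2+s)+|s-L|$. This region contributes $O(tL\log L)$. Hence
$$b(t)=-\frac t{8\pi}\int_E\big(\|\Sigma^{-1}x\|^2-\operatorname{tr}\Sigma^{-1}\big)dx+O(tL\log L)\sim\beta tL^2.\qquad\square$$

We can now answer the question of [4] for these families.

**Theorem 3.1.** *Let $f$ belong to* (A), (B) *or* (C), *with $\beta\ne0$. Then* (3) *holds whenever $k\to\infty$ and $k/n\to0$. Moreover, there is $u_0>0$, depending on $f$, such that every minimizer $k_n^*$ of the RMSE of $\hat G_{n,k}$ over $1\le k\le u_0n$ has the following properties.*

(i) *If $p\le3$, then $k_n^*\sim k_n(\beta)$, where*
$$k_n(\beta)=\begin{cases}\Big(\dfrac{p\sigma_p^2}{4\beta^2}\Big)^{p/(4+p)}n^{(4-p)/(4+p)}&\text{in (A)},\\[2ex]\Big(\dfrac{11\,n}{12\beta^2}\Big)^{1/3}&\text{in (B)},\\[2ex]\Big(\dfrac{81\sigma_2^2\,n}{32\beta^2\log^4n}\Big)^{1/3}&\text{in (C)}.\end{cases}\tag{28}$$
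*The minimal mean squared error is*
$$\frac Vn+\Big(1+\frac1{2\gamma}+o(1)\Big)\frac{\sigma_p^2}{nk_n^*}.$$

(ii) *If $p=4$, then $k_n^*$ is bounded.*

(iii) *If $p\ge5$, then $k_n^*=1$ for all large $n$.*

*Proof.* We have $g(u)\ge u^\gamma$ for small $u$, and $n^{-2}=o(1/(nk))$. Thus (3) follows from (6), (7) and (26).

Choose $u_0$ so that $b(t)/(\beta g(t))\ge1/2$ on $(0,2u_0]$. If $k/n$ tends to a point of $(0,u_0]$, then $B_{n,k}$ stays away from zero, by (4) and Lemma 2.2(ii). Hence $k_n^*/n\to0$. By passing to subsequences, it suffices to compare fixed $k$ with sequences such that $k\to\infty$, $k/n\to0$.

(i) Here $\gamma>1/2$. For fixed $k$, Theorem 2.1 gives $\liminf n\mathcal E_n(k)>0$. On the other hand, if $k/k_n(\beta)\to w\in[0,\infty]$, then (3) gives
$$\frac{nk_n(\beta)}{\sigma_p^2}\,\mathcal E_n(k)\to\frac1w+\frac{w^{2\gamma}}{2\gamma}.$$
In (C) we use here $\log(n/k_n(\beta))\sim\frac23\log n$ and the monotonicity of $g$ near zero. The limit has its unique minimum at $w=1$. Since $k_n(\beta)\to\infty$, fixed $k$ cannot compete.

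(ii) Here $\gamma=1/2$. We have $\mathcal E_n(1)=O(1/n)$, whereas $n\mathcal E_n(k)\to\infty$ if $k\to\infty$.

(iii) Here $\gamma<1/2$. Theorem 2.1 and (26) give
$$\mathcal E_n(k)\sim\beta^2n^{-2\gamma}\big(\Gamma(k+\gamma)/\Gamma(k)\big)^2$$
for every sequence with $k/n\to0$. The ratio of gamma functions increases strictly to infinity with $k$. □

**Corollary 3.1.** *Let $k\to\infty$ and $k/n\to0$.*

(i) *For the uniform law on the torus, $nk\,\mathbf E(\hat G_{n,k}-H)^2\to\sigma_p^2$ and $\sqrt{nk}\,(\hat G_{n,k}-H)\xrightarrow{d}N(0,\sigma_p^2)$.*

(ii) *For the uniform law on $[0,1]$, the RMSE is $O((nk)^{-1/2})$ if and only if $k=O(n^{1/3})$. Moreover,*
$$k_n^*\sim\Big(\frac{11\,n}{12(\log4-1)^2}\Big)^{1/3},\qquad\sqrt{nk_n^*}\;\mathrm{RMSE}(\hat G_{n,k_n^*})\to\frac{\sqrt{11}}2.$$

(iii) *For every univariate normal or log-normal law, $k_n^*\sim\big(11n/(12\log^22)\big)^{1/3}$.*

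*Proof.* (i) Here $H_n^*=H$, $\chi=1$ for large $n$, and $b(t)=0$ for small $t$, so $B_{n,k}=O(1/n)$. By translation invariance, the second sum in (25) is constant. Also $\|W-S\|_2=O(n^{-10})$, by (30) in the Appendix. Thus only the U-statistic and $\mathcal R$ remain.

(ii) Here $V=0$, $\theta_\pm=0$ and $r_0(y)=\max(1/2,1-y)$. Hence $\beta_0(0)=\log2-1/2$. Apply Theorem 3.1.

(iii) Here $\theta_\pm=1$, and $r=r_1(y)$ solves $2y\sinh r=1$. Integration by parts gives
$$\beta_0(1)=\frac12\int_0^\infty\frac{r^{-1}-\coth r}{\sinh r}\,dr=\frac12\int_0^\infty\Big(\frac1{r\sinh r}-\frac1{r^2}\Big)dr=-\frac{\log2}2.\qquad\square$$

The optimum depends on $f$ through $\beta$, which can be estimated. Let $N=\lfloor n^{1/3}\rfloor$ and $K=\lfloor N^{4/5}\rfloor$. From the first $N$ observations compute
$$\frac{|\hat G_{N,2K}-\hat G_{N,K}|}{g(2K/N)-g(K/N)},$$
and let $\hat\beta$ be its projection onto $[1/\log n,\log n]$. Let $\tilde G_n$ be the estimator (1) computed from the other $n-N$ observations, with $\hat k=\lceil k_n(\hat\beta)\rceil$ neighbors. This rule uses the family to which $f$ belongs, but no other knowledge of $f$.

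**Theorem 3.2.** *Under the assumptions of Theorem 3.1 with $p\le3$, we have $\hat k/k_n^*\to1$ in probability and*
$$\mathbf E(\tilde G_n-H)^2-V/n\sim\mathcal E_n(k_n^*).$$

*Proof.* The term $H_N^*$ cancels in $\hat G_{N,2K}-\hat G_{N,K}$. After division by $g(2K/N)-g(K/N)$, this difference has mean tending to $\beta$, by (26), and variance $O(N^{-c})$, by (7). Thus $\hat\beta$ leaves any fixed neighborhood of $|\beta|$ with probability $O(N^{-c})$.

Expansion (3) holds along every admissible sequence, so it is uniform over the possible values of $\hat k$. Given the first $N$ observations, the risk is therefore
$$\frac V{n-N}+(1+o(1))\Big(\frac{\sigma_p^2}{n\hat k}+\beta^2g(\hat k/n)^2\Big).$$
The ratio of the last bracket to $\mathcal E_n(k_n^*)$ is always bounded by a power of $\log n$, and is close to $1$ when $\hat\beta$ is close to $|\beta|$. Its expectation thus tends to $1$. Finally, $V/(n-N)-V/n=O(n^{-5/3})$, whereas $\mathcal E_n(k_n^*)\ge cn^{-8/5}$. □

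**Remark 2.** The condition $\beta\ne0$ holds in (C) and for all non-uniform examples in Remark 1. In (B) it holds when both $\theta_\pm\ge1/2$, because then $G_\theta'$ is convex and $\beta_0(\theta)<0$. This includes gamma and beta laws with shape parameters at least $2$. We do not identify the bounded optimum for $p=4$, and we do not treat densities with jumps when $p\ge2$.

**Remark 3.** The restriction $k\le u_0n$ excludes accidental zeros of the bias. For a non-uniform positive Lipschitz density on the torus, $b$ is continuous and negative near $0$, while $b(1-)\ge p\log(2\pi)-H>0$. So the bias also vanishes asymptotically at some positive value of $k/n$. Two minima of the RMSE were observed in one experiment in [4], and the first was the one recorded.

## 4. COMPARISON WITH SIMULATIONS

We compare our formulas with the simulations published in [4]. No constants have been fitted.

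For the uniform law on $[0,1]$, Corollary 3.1 gives $k_n^*\approx1.83\,n^{1/3}$. As Table 1 shows, this is close to the empirical rule $0.44\log^2n$ of [4] over the whole simulated range. The simulated values of $\sqrt{nk}\,\mathrm{RMSE}$ are close to the limit $\sqrt{11}/2\approx1.66$.

**Table 1.** Uniform distribution on $[0,1]$

| $n$ | 50 | 500 | 1000 | 7000 |
|---|---|---|---|---|
| Formula (28) | 6.7 | 14.5 | 18.3 | 35.0 |
| $0.44\log^2n$ | 6.7 | 17.0 | 21.0 | 34.5 |
| $\sqrt{nk}\,\mathrm{RMSE}$ in [4] | 1.78 | 1.73 | 1.71 | 1.63 |

**Table 2.** Formula (28), with the simulated optimum from [4] in parentheses

| Model | $n=50$ | $n=500$ | $n=1000$ |
|---|---|---|---|
| Log-normal, $1.24\,n^{1/3}$ | 4.6 (7) | 9.8 (13) | 12.4 (13) |
| von Mises with concentration 2, $0.24\,n^{3/5}$ | 2.5 (7) | 10.0 (11) | 15.2 (18) |

The bivariate circular simulations of [4] do not agree with our asymptotic formulas. Their reported biases, for $n\le1000$, are positive, whereas $\beta<0$, and their optimal $k$ is considerably larger than (28).

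Table 1 of [9] gives a separate check of (2). Its numerical variance inflations for $k=5$, multiplied by $k$, are $1.95$, $1.90$ and $1.85$ for $p=1,2,3$. Our constants $\sigma_p^2$ are $1.83$, $1.74$ and $1.76$.

## APPENDIX

**Proof of Lemma 2.2.** (i) On $N_x(\ell(x)/2)$ we have $\ell\ge\ell(x)/2$, which gives the first assertion. As functions of the center and a small radius, the ball and sphere averages of $f$ are thus locally Lipschitz, with constant $Cf(x)/\ell(x)$. The other assertions follow by implicit differentiation from
$$\mu(N_x(r))=c_pr^pf_B,\qquad\partial_r\mu(N_x(r))=pc_pr^{p-1}f_S.$$

(ii) Hölder's inequality and $\mathbf E\|X\|^\alpha<\infty$ give $\int f^{1-c}<\infty$ for small $c$. Together with $\mathbf Ef(X)^\alpha<\infty$, this gives the exponential moment. Hölder's and Markov's inequalities also give
$$ct^C\le r_x(t)\le\|x\|+C(1-t)^{-1/\alpha},$$
and the bound on $d$ follows.

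(iii) The balls $N_x(\ell(x)/10)$, $x\in G$, have probability at least $ct_0$. A maximal disjoint family of them is finite, and its fivefold enlargements cover $G$. Hence $\chi$ is Lipschitz with compact support in $D$. Also $\|\nabla\chi\|\le C/\ell$ and $\|\nabla\rho\|\le\varepsilon$.

We have $d=-\log(f_B/f)$ and $|r_x(t)-\rho|\le C\varepsilon^2\ell$. Replace the radius by $\rho$, and linearize the logarithm and the ratio. Up to errors of the permitted size, each integral becomes a sum of terms
$$\pm\int w(x)\,\mathbf E[h(x+\rho Z)-h(x)]\,dx.$$
Here $Z$ is uniform on the unit ball or sphere, and $(w,h)$ is $(\chi,f)$, $(\chi\varphi,f)$ or $(\chi,f\varphi)$.

The derivative of $w(x)\int_0^{\rho}h(x+sZ)\,ds$ in the direction $Z$ has integral zero. Expanding it and using $\mathbf EZ=0$, we obtain
$$\begin{aligned}\int w\,\mathbf E[h(x+\rho Z)-h(x)]\,dx=-\mathbf E\int\Big\{&(Z\cdot\nabla w)\int_0^\rho[h(x+sZ)-h(x)]\,ds\\&+w\,(Z\cdot\nabla\rho)[h(x+\rho Z)-h(x)]\Big\}dx.\end{aligned}\tag{29}$$
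The integrand on the right is $O(\varepsilon^2f)$ for the first pair, and $O((1+|\varphi|)\varepsilon^2f)$ for the other two. □

**Proof of (11).** Let $S'=\sum_i(1-\chi(X_i))\tau(X_i,nU_i)$. We have $\mathbf P\{nU_1>v^*\}\le e^{-cv^*}$ and $v^*\ge n^\delta$. By Lemma 2.2(ii),
$$\|W-S-S'\|_2=O(n^{-10}).\tag{30}$$
Put $L=\log(1/u)$. The exponential moment of $\varphi$ gives
$$\int_E|\varphi|\,d\mu\le C\mu(E)\log(e/\mu(E))\tag{31}$$
for every measurable $E$. Taking $E=N_x(\ell(x)/2)$ shows that $|\varphi|\le CL$ on $G$. Since $\mathbf E\varphi(X)=0$, we also have $\int\chi\varphi\,d\mu=O(\vartheta L)$.

*Covariance with $S$.* By symmetry,
$$\mathrm{Cov}(H_n^*,S)=\mathbf E\Big[\chi(X_1)\tau(X_1,nU_1\wedge v^*)\Big(\varphi(X_1)+\sum_{i\ge2}\varphi(X_i)\Big)\Big].$$
The variable $U_1$ is independent of $X_1$, and $\mathbf EU_1^{2/p}\le Cu^{2/p}$. By Lemma 2.2(iii) and (9), the term with $\varphi(X_1)$ is $O(L\vartheta+Lu^{\gamma-\delta})$.

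For the other terms, fix $X_1=x$ and condition on one further observation. This gives
$$\mathbf E\Big[\mathbf 1\{U_1>t\}\sum_{i\ge2}\varphi(X_i)\Big]=-(n-1)\mathbf P\{\mathrm{Bin}(n-2,t)=k-1\}\int_{N_x(r_x(t))}\varphi\,d\mu.$$
The factor $(n-1)\mathbf P\{\cdots\}$ is the density of $U_1$ at $t$. By the integral representation (13) and Lemma 2.2(i), these terms contribute
$$-\int\chi(x)\,\mathbf E\Big[\frac{(f\varphi)_B}{f_S};\ nU_1\le v^*\Big]\mu(dx),$$
with the averages taken at $t=U_1$. By Lemma 2.2(iii), this is again $O(L\vartheta+Lu^{\gamma-\delta})$. By (10), $\mathrm{Cov}(H_n^*,S/n)$ is negligible.

*The sum $S'$.* Integration over $N_x(\ell(x)/2)$ gives $\mathbf Em(X)^{-a}\ge c\,m(x)^{1-a}$. Under (I) with $p=1$, it follows that $\inf_Dm>0$, so $S'=0$ eventually. We may therefore assume $\gamma\le1$.

Let $\Delta_i=\tau(X_i,nU_i)-\tau(X_i,k)$. Put $k_*=1$ under (I) and $k_*=k$ under (II). For every $q<\infty$,
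$$\|\tau(X_1,k)\|_q\le C_qL,\qquad\|\Delta_1\|_q\le C_qLk_*^{-1/2}.$$
Under (I) this follows from Lemma 2.2(ii). Under (II) we also use (5) and $\|\log(U_1/u)\|_q\le C_qk^{-1/2}$; the event $U_1>1/4$ has exponentially small probability.

Let $N'$ count the points with $\chi(X_i)<1$. Then $\|N'\|_q\le C_q(1+n\vartheta)$, and
$$\Big(\sum_i(1-\chi(X_i))\Delta_i\Big)^2\le N'\sum_i\mathbf 1\{\chi(X_i)<1\}\Delta_i^2.$$
The rest of $S'$ is a sum of independent terms. Hölder's inequality with large $q$ therefore yields
$$\mathrm{Var}(S'/n)\le Cu^{-\delta}(\vartheta/n+\vartheta^2/k_*).\tag{32}$$

Given $X_1$ and its $k$th neighbor $X'$, the conditional mean of $\sum_{i\ge2}\varphi(X_i)$ is
$$\Xi=\varphi(X')+\Big(k-1-\frac{(n-k-1)U_1}{1-U_1}\Big)\frac1{U_1}\int_{N_{X_1}(R_1)}\varphi\,d\mu.$$
The bracket has $L_q$-norm $O(\sqrt k)$, and $\|\varphi(X')\|_q\le\|\max_i|\varphi(X_i)|\|_q=O(\log n)$. By (31), $\|\Xi\|_q\le C_q\sqrt k\,L$. Hence
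$$|\mathrm{Cov}(H_n^*,S'/n)|=\frac1n\Big|\mathbf E(1-\chi(X_1))\big(\varphi(X_1)\tau(X_1,nU_1)+\Delta_1\Xi\big)\Big|\le\frac{Cu^{-\delta}\vartheta}n\sqrt{k/k_*}.\tag{33}$$
Under (I), both (32) and (33) are $O(u^{2\gamma+2\delta})$, since $\sqrt k/n\le u\le u^\gamma$. Under (II), both are $O(u^{1-7\delta}/n)$, which is negligible by (10). □

**Proof of (17) and (18).** Let $R(x)=\max_i\|x-y_i\|$. For $v<v'$ in $J$, the difference $\nu_{\mathbf y}(v')-\nu_{\mathbf y}(v)$ is the $\lambda$-measure of
$$E=\{x\in G:r_x(v/n)<R(x)\le r_x(v'/n)\}.$$
If $E$ is nonempty, then $m(y_1)\ge t_0/2$, and $E$ lies in the cube of side $4\rho$ about $y_1$, where $\rho=\rho_{y_1}(u)$. On the torus we may work in a Euclidean chart. On this cube $x\mapsto r_x(v/n)$ has Lipschitz constant $o(1)$, and
$$r_x(v'/n)-r_x(v/n)=(1+o(1))\,\rho\,(v'-v)/(pk).\tag{34}$$

The function $R$ is convex, with $\|\nabla R\|=1$ almost everywhere. So at almost every point, one of the $2p$ derivatives $\pm\partial_iR$ is at least $p^{-1/2}$. On a line in the corresponding direction, such points form a half-line, by convexity. There $R(x)-r_x(v/n)$ has slope at least $p^{-1/2}/2$. By (34), the half-line meets $E$ in length at most $C\rho(v'-v)/k$. Thus $E$ has volume at most $C\rho^p(v'-v)/k$, which proves (17).

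For (18), rescale about $y_1$ by $\rho$. The radii $r_x(v/n)$ then tend to $1$ uniformly, and $\lambda$ becomes $(1+o(1))k/c_p$ times Lebesgue measure. This gives the first limit.

For almost every $\mathbf z$, the $z_i$ are distinct and $\min R\ne1$. If $\min R>1$, the sets concerned are eventually empty. Otherwise use polar coordinates about the minimizer of $R$. Along a direction $e$, the function $R$ crosses the level $1$ at a radius $s(e)$. By convexity its slope near the crossing is bounded below, uniformly in $e$. For almost every $e$, the crossing point lies on just one of the unit spheres about the $z_i$. Then $R$ is smooth there, with radial slope $R'(e)$.

By (34), such a ray meets the rescaled set $E$ in an interval of length $(1+o(1))(v'-v)/(pkR'(e))$. For every ray the length is at most $C(v'-v)/k$. Dominated convergence gives, uniformly in $v<v'$,
$$\frac{\lambda(E)}{v'-v}\to\frac1{pc_p}\int\frac{s(e)^{p-1}}{R'(e)}\,de=\frac{\Omega_{\mathbf z}'(1)}p.\qquad\square$$

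**The lower bound for fixed $k$.** We use a shielding argument of the kind given by Avram and Bertsimas [17]. Divide a small closed cube in $D$ into $\lfloor n^{1/p}\rfloor^p$ equal cells. Divide each cell into $M^p$ subcells, where $M>2\sqrt p+3$ is a fixed odd integer. Call a cell *special* if its central subcell and each of its boundary subcells contain exactly $k+1$ observations, while its other subcells are empty. The probability that a given cell is special is bounded away from zero.

In a special cell, the $k$ nearest neighbors of a central point are the other central points. No other observation has a central point among its $k$ nearest neighbors, because some boundary subcell supplies $k$ closer points.

Condition on the subcell containing each observation, and on the positions of all observations except the central points of special cells. Then $W$ is a constant plus independent terms, one for each special cell. Their variances converge uniformly to
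$$\mathrm{Var}\Big(p\sum_{i=1}^{k+1}\log\max_{i'}\|\xi_i-\xi_{i'}\|\Big)>0,$$
where the $\xi_i$ are independent and uniform on the unit cube. The expected number of special cells is at least a positive multiple of $n$. Hence $\liminf\mathrm{Var}(W)/n>0$. □

## REFERENCES

1. L. F. Kozachenko and N. N. Leonenko, "Sample Estimate of the Entropy of a Random Vector", Probl. Inform. Transmission **23**, 95–101 (1987).
2. H. Singh, N. Misra, V. Hnizdo, A. Fedorowicz, and E. Demchuk, "Nearest Neighbor Estimates of Entropy", Amer. J. Math. Management Sci. **23**, 301–321 (2003).
3. M. N. Goria, N. N. Leonenko, V. V. Mergel, and P. L. Novi Inverardi, "A New Class of Random Vector Entropy Estimators and Its Applications in Testing Statistical Hypotheses", J. Nonparam. Statist. **17**, 277–297 (2005).
4. R. M. Mnatsakanov, N. Misra, Sh. Li, and E. J. Harner, "$k_n$-Nearest Neighbor Estimators of Entropy", Math. Methods Statist. **17**, 261–277 (2008).
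5. B. van Es, "Estimating Functionals Related to a Density by a Class of Statistics Based on Spacings", Scand. J. Statist. **19**, 61–72 (1992).
6. S. Delattre and N. Fournier, "On the Kozachenko–Leonenko Entropy Estimator", J. Statist. Plann. Inference **185**, 69–93 (2017).
7. J. Jiao, W. Gao, and Y. Han, "The Nearest Neighbor Information Estimator Is Adaptively Near Minimax Rate-Optimal", Adv. Neural Inform. Process. Syst. **31** (2018).
8. L. Devroye and L. Györfi, "On the Consistency of the Kozachenko–Leonenko Entropy Estimate", arXiv:2102.12952 (2021).
9. T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient Multivariate Entropy Estimation via $k$-Nearest Neighbour Distances", Ann. Statist. **47**, 288–318 (2019).
10. K. Sricharan, R. Raich, and A. O. Hero, "Empirical Estimation of Entropy Functionals with Confidence", arXiv:1012.4188 (2010).
11. B. Ebner, N. Henze, and J. E. Yukich, "Multivariate Goodness-of-Fit on Flat and Curved Spaces via Nearest Neighbor Distances", J. Multivariate Anal. **165**, 231–242 (2018).
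12. G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method* (Springer, Cham, 2015).
13. G. Last and M. D. Penrose, "Poisson Process Fock Space Representation, Chaos Expansion and Covariance Inequalities", Probab. Theory Related Fields **150**, 663–690 (2011).
14. P. Hall, "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators", J. Multivariate Anal. **14**, 1–16 (1984).
15. L. Lovász and M. Simonovits, "Random Walks in a Convex Body and an Improved Volume Algorithm", Random Structures Algorithms **4**, 359–412 (1993).
16. O. Guédon, "Kahane–Khinchine Type Inequalities for Negative Exponent", Mathematika **46**, 165–173 (1999).
17. F. Avram and D. Bertsimas, "On Central Limit Theorems in Geometrical Probability", Ann. Appl. Probab. **3**, 1033–1046 (1993).
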